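# The Exact Safe Parameter of Hybrid-DCA: Partial Barriers, Bounded Delays and a Majority Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid-DCA runs dual coordinate ascent on $K$ workers. Its master merges $S$ updates per round and hears from every worker at least once in $\Gamma$ rounds. A parameter $\sigma$ damps the local subproblems, and $\sigma=S$ was proposed as a safe value. We show that the exact safe value in terms of $S$ and $\Gamma$ is
$$\sigma^*=\frac{S}{2\sin\frac{\pi}{4\Gamma-2}}.$$
Above $\sigma^*$, with sufficiently accurate local solvers, the method converges on every dataset and every admissible schedule. The rate is linear for smooth convex losses and $O(1/T)$ for Lipschitz convex losses. Below $\sigma^*$, it diverges on a one-dimensional ridge regression with $K=S\Gamma$. Thus nonsmooth losses, high dimension and adversarial timing together need no more damping than a scalar linear recursion with constant delay. We also show that on a cluster of nearly equal workers, $\sigma=S$ is safe exactly when $S$ is a strict majority of $K$.

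**Keywords:** dual coordinate ascent, asynchronous optimization, partial barrier, stability threshold

## 1 Introduction

Support vector machines, logistic regression and ridge regression are instances of the problem
$$\min_{w\in\mathbb R^d}\;P(w):=\frac1n\sum_{i=1}^n\phi_i(x_i^\top w)+\frac\lambda2\|w\|^2 ,\tag{1}$$
with convex losses $\phi_i:\mathbb R\to\mathbb R$. With $X=[x_1,\dots,x_n]$, its dual is
$$\max_{\alpha\in\mathbb R^n}\;D(\alpha):=-\frac1n\sum_{i=1}^n\phi_i^*(-\alpha_i)-\frac\lambda2\Big\|\frac{X\alpha}{\lambda n}\Big\|^2 .\tag{2}$$

CoCoA+ (Ma et al., 2015) divides the dual variables among $K$ workers. Each worker solves a subproblem damped by $\sigma=K$, and the master waits for all the results. Hybrid-DCA (Pal et al., 2016) removes the waiting at two levels. The cores of a worker solve its subproblem without locks, and the master proceeds once $S$ workers have answered. No worker may be left out of $\Gamma$ consecutive rounds.

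Since only $S$ updates are added at a time, Pal et al. take $\sigma=S$. Their analysis relies on an inequality between successive updates (their Assumption 5) that cannot be checked in advance. Their experiments also show an effect that the analysis does not predict: the duality gap stalls when fewer than half of the workers are merged in each round. How much damping does a partial barrier really need?

Our contributions are the following.

1) We prove that every $\sigma>\sigma^*$ is safe for all $K$ and all schedules, with rates for the duality gap and no assumption on the trajectory (Theorem 5).
2) We prove that $\sigma^*$ cannot be lowered for any pair $(S,\Gamma)$ (Theorem 6). In particular, $\sigma=S$ is unsafe for every $\Gamma\ge3$.
3) We prove a majority law for $\sigma=S$, with its threshold where the experiments found it (Theorem 7).

## 2 Related Work

**Distributed Dual Methods.** The damped subproblem is due to Yang (2013) and Ma et al. (2015), and inexact local solvers were treated by Jaggi et al. (2014). These methods are synchronous. Hybrid-DCA combines them with the lock-free solver of Hsieh et al. (2015) and the partial barrier of Zhang and Kwok (2014). Our Lemma 2 is the standard link between local progress and the duality gap (Shalev-Shwartz and Zhang, 2013; Ma et al., 2015).

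**Asynchronous Algorithms.** Sufficient step sizes under bounded delay are classical (Bertsekas and Tsitsiklis, 1989; Liu and Wright, 2015; Sun et al., 2017). The usual proof charges every pair of overlapping updates. Even for round-robin merging with $K=S\Gamma$, this gives only $\sigma>S(\Gamma-\frac12)$. Bounds that are tight up to constant factors are known for delayed gradient descent on quadratics (Arjevani et al., 2020) and for stochastic coordinate descent (Cheung et al., 2018). Such bounds cannot locate the majority threshold. The secondary bound $\sigma_1$ below has the form of the geometric mean of delay and concurrency in Koloskova et al. (2022). We use a virtual iterate in the manner of Mania et al. (2017). Other work removes the dependence on delays by changing the update (Wu et al., 2023), or assumes memoryless delays (Glasgow and Wootters, 2020).

**Stability of Delay Equations.** Levin and May (1976) showed that $z_t=z_{t-1}-\eta z_{t-\Gamma}$ is asymptotically stable exactly when $0<\eta<2\sin\frac{\pi}{4\Gamma-2}$. This is the source of our formula and our lower bound. For large $\Gamma$ it reads $\eta\Gamma<\pi/2$. If the delay may vary arbitrarily, the constant drops to $3/2$, even for scalar linear equations (Myshkis's theorem; see Yorke, 1970). We recover the constant-delay value because the master starts exactly as many jobs as it merges.

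Comparing an iterate with several earlier ones is the multiplier idea of Zames and Falb (1968), brought into optimization by Lessard et al. (2016). Our potential is a storage function in the sense of Willems (1972). The new ingredient is Lemma 3, which makes the multiplier exact for time-varying schedules.

## 3 Algorithm

We study Hybrid-DCA with aggregation parameter $\nu=1$, the value in all experiments of Pal et al. Subproblems are normalized as in CoCoA+. Worker $k$ owns the indices $\mathcal I_k$, the corresponding columns $X_k$ and the block $\alpha_k$. Put
$$A_k=\frac{X_k}{\lambda n},\qquad A\alpha=\sum_kA_k\alpha_k,\qquad h_k(\alpha_k)=\frac1{\lambda n}\sum_{i\in\mathcal I_k}\phi_i^*(-\alpha_i).$$
Then (2) amounts to minimizing $F(\alpha):=-D(\alpha)/\lambda=\frac12\|A\alpha\|^2+\sum_kh_k(\alpha_k)$.

### 3.1 Local updates by a worker

On receiving a vector $v$, worker $k$ starts a *job*, in which it approximately minimizes
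$$M(\delta)=h_k(\alpha_k+\delta)+\langle v,A_k\delta\rangle+\frac\sigma2\|A_k\delta\|^2 .\tag{3}$$
The minimum is attained, because the conjugate of a finite convex function grows superlinearly. The *gain* of the job is $\gamma=\gamma_k(\alpha_k,v):=M(0)-\min M$. If the job returns $\delta$, its *increment* is $u=A_k\delta$ and its *error* is $\xi=M(\delta)-\min M$.

The local solver is **$\Theta$-approximate** if $\mathbb E\xi\le\Theta\gamma$, conditionally on the history at the start of the job. We use nothing else about it, so it may itself be asynchronous.

### 3.2 Merging by the master

In round $0$ all workers start from a feasible $\alpha^0$ and $v^0=A\alpha^0$. In round $t\ge1$ the master merges the jobs of a set $\mathcal P_t$ of $S$ workers, which gives $\alpha^t$ and $v^t=A\alpha^t$. These workers then start new jobs from $v^t$.

The schedule $(\mathcal P_t)$ has **delay bound $\Gamma$** if every worker occurs in every $\Gamma$ consecutive sets. This forces $K\le S\Gamma$. The schedule is otherwise arbitrary and may depend on the iterates. The **cyclic schedule** lists the workers as $1,\dots,K,1,\dots,K,\dots$ and merges them $S$ at a time. A first-come, first-served master produces it when all jobs take equal time.

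After round $t$, each worker has one pending increment $u_k^t$. Let $\beta^t$ be $\alpha^t$ with all pending updates applied. We measure progress by
$$\mathrm{Gap}_t=P(v^t)-D(\beta^{t-1}),\qquad \beta^{-1}=\alpha^0,$$
which bounds $P(v^t)-\min P$.

**Example:** Let $K=2S$, $\sigma=S$, $n=K$, $d=1$, $x_i=1$, $\lambda=1/K$ and $\phi_i(z)=\max(0,1-z)$. An exact job replaces $\alpha_k$ by $\alpha_k+(1-v)/S$, clipped to $[0,1]$. From $\alpha^0=0$, the cyclic schedule gives $v^1,\dots,v^6=1,2,2,1,0,0$ and then returns to its initial state. Since $P(0)=1$ and $P(1)=1/(2K)$, the method does not converge.

## 4 Convergence Analysis

We first record what one job provides, then state an inequality about schedules, and finally combine the two. The proofs are in the appendices. Let
$$\sigma_{\max}=\max_k\|X_k\|_2^2,\qquad\sigma_{\rm sum}=\sum_k|\mathcal I_k|\,\|X_k\|_2^2 .$$

### 4.1 Near optimal solutions of the local subproblem

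**Lemma 1.** *Consider a job started from $(\alpha_k,v)$ that returns $\delta$. Let $\hat u$ be the increment of an exact minimizer of (3), and let $a=\frac\sigma2\|u\|^2$. For all $\alpha_k'$ and $v'$:*

1. *$\frac\sigma2\|\hat u\|^2\le\gamma$ and $\frac\sigma2\|u-\hat u\|^2\le\xi$. Hence $\sqrt a\le\sqrt\gamma+\sqrt\xi$.*
2. *$h_k(\alpha_k+\delta)-h_k(\alpha_k)=-\langle v,u\rangle-a-\gamma+\xi$.*
3. *$h_k(\alpha_k+\delta)-h_k(\alpha_k')\le-\langle v+\sigma\hat u,\,A_k(\alpha_k+\delta-\alpha_k')\rangle+\xi$.*
4. *$\gamma_k(\alpha_k+\delta,v')\le\xi+2\gamma+\|v'-v\|^2/\sigma$.*

For $\zeta>0$, put $\chi(\zeta)=1+\frac{\sigma\sigma_{\max}}{\lambda n\mu}$ if the losses are $(1/\mu)$-smooth. Put $\chi(\zeta)=1+\frac{2L^2\sigma\sigma_{\rm sum}}{(\lambda n)^2\zeta}$ if they are $L$-Lipschitz.

**Lemma 2.** *Let $G(\beta,v)=\sum_k\gamma_k(\beta_k,v)$. For all feasible $\beta$, all $v$ and all $\zeta>0$,*
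$$G(\beta,v)\le\frac{P(v)-D(\beta)}\lambda\le\chi(\zeta)\,G(\beta,v)+\zeta+\tfrac12\|v-A\beta\|^2 .$$

### 4.2 An inequality for all schedules

The sums of the increments merged, started and passed over in round $t$ are
$$\Delta_t=\sum_{k\in\mathcal P_t}u_k^{t-1},\qquad\Lambda_t=\sum_{k\in\mathcal P_t}u_k^{t},\qquad W_t=\sum_{k\notin\mathcal P_t}u_k^t .$$
Put $U_t=\sum_ku_k^t$ and $N_t=\sum_k\|u_k^t\|^2$. Then $U_t=W_t+\Lambda_t$ and $U_{t-1}=W_t+\Delta_t$.

Let $\sigma_1$ be the positive root of
$$\sigma_1(2\sigma_1-S)=S(K-S)(\Gamma-1),$$
and let $\sigma_0=\min\{\sigma^*,\sigma_1\}$. We track $F(\beta^t)+cF(\alpha^t)$ for a suitable weight $c$. Its decrease in round $t$ is governed by
$$q_t=\sigma_0\sum_{k\in\mathcal P_t}\langle u_k^t,\,u_k^t+c\,u_k^{t-1}\rangle+\frac c2\|\Delta_t\|^2-\frac12\|\Lambda_t\|^2-\langle W_t,\Lambda_t\rangle .\tag{4}$$
Neither the data nor the losses appear in (4). In the next two lemmas the increments are arbitrary vectors, one for each job.

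**Lemma 3.** *Suppose $\sigma^*<\sigma_1$, and let $c=\sigma^*/(S\Gamma)$. For every two-sided schedule $(\mathcal P_t)_{t\in\mathbb Z}$ with delay bound $\Gamma$ and all square-summable increments, $\sum_tq_t\ge0$.*

If all jobs last exactly $\Gamma$ rounds, the inequality is tight for a sinusoid of frequency $\pi/(2\Gamma-1)$. Shorter jobs must therefore cost nothing at that frequency. We compare each short job with its two extensions to full length. The discrepancy is a sum of sinusoidal interpolation errors, which the slack at the other frequencies absorbs.

**Lemma 4.** *We have $\sigma_0\ge K/3$ and $4\sigma_0^2\ge S(K-S)(\Gamma-1)$. Moreover, there is $c\in[\frac12,\frac23]$ such that every schedule with delay bound $\Gamma$ admits functions $B_t$ of the pending increments with*
$$B_t-B_{t-1}\le q_t,\qquad-\frac{c}{2(1+c)}\|U_t\|^2\le B_t\le\sigma_0N_t .$$

### 4.3 Convergence of the global solution

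**Theorem 5.** *Let $\sigma>\sigma_0$, which holds in particular if $\sigma>\sigma^*$. Put $\rho=1-\sigma_0/\sigma$, and let the local solver be $\Theta$-approximate with $\Theta\le\rho^2/96$. Suppose the losses are all $(1/\mu)$-smooth or all $L$-Lipschitz.*

*Then $\mathbb E\,\mathrm{Gap}_t\to0$ on every schedule with delay bound $\Gamma$. The average of the pairs $(v^t,\beta^{t-1})$ over $T<t\le2T$ has expected duality gap at most $\epsilon$ whenever*
$$T\ge\frac{C\Gamma}\rho\Big(1+\frac{\sigma\sigma_{\max}}{\lambda n\mu}\Big)\log\Big(2+\frac{\mathrm{Gap}_0}\epsilon\Big)\qquad\text{(smooth losses)},$$
$$T\ge\frac{C\Gamma}\rho\Big(\frac{L^2\sigma\sigma_{\rm sum}}{\lambda n^2\epsilon}+\log\Big(2+\frac{\mathrm{Gap}_0}\epsilon\Big)\Big)\qquad\text{(Lipschitz losses)},$$
*where $C$ is an absolute constant.*

**Theorem 6.** *For any $S$ and $\Gamma$, let $K=S\Gamma$ and $0<\sigma<\sigma^*$. There is a one-dimensional ridge regression problem on which $\mathrm{Gap}_t$ is unbounded under the cyclic schedule, with exact local solutions and $\alpha^0=0$.*

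The requirement $\Theta=O(\rho^2)$ is also necessary. For $K=S\Gamma$, a $\Theta$-approximate solver can cause divergence once $\Theta>\rho^2/(1-\rho)^2$ (Appendix D).

## 5 Communication Cost Analysis

A round costs $2S$ transmissions instead of $2K$. On a cluster of equal workers, this saving does not survive in the worst case.

Take the cyclic schedule with $K=S\Gamma$, and put $\kappa=\sigma_{\max}/(\lambda n\mu)$. Then $K/2\le\sigma^*\le2K/\pi$ for every $S$, by (6) below when $\Gamma\ge3$ and directly otherwise. With $\sigma=2\sigma^*$, Theorem 5 gives $O(K(1+K\kappa)\log\frac1\epsilon)$ transmissions for smooth losses. This is the bound of synchronous CoCoA+.

Conversely, for $S\ge2$ and every $\sigma\ge\sigma^*$, some problems need $\Omega(K^2\kappa\log\frac1\epsilon)$ transmissions as $\epsilon\to0$ (Appendix D). This agrees with the observation of Pal et al. that cheaper rounds were offset by more rounds.

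## 6 Effects of the Parameter $S$

We return to the proposed value $\sigma=S$. Call a cluster *nearly homogeneous* if all job times, including communication, lie in an interval $[\tau,2\tau)$. We assume that as soon as $S$ results are waiting, the master instantly merges the $S$ that arrived first.

**Theorem 7.** *Let $\sigma=S$.*

1. *If $S>K/2$, Theorem 5 applies to every schedule with delay bound $2$, with $\rho\ge(2S-K)/(3S)$. Every run on a nearly homogeneous cluster has such a schedule.*
2. *If $S=K/2$, there is a hinge loss problem on which the method cycles under the cyclic schedule.*
3. *If $S<K/2$, there is a ridge regression problem on which $\mathrm{Gap}_t$ is unbounded under the cyclic schedule.*

With $K=8$, Pal et al. report stalling for $S=2,3$ and progress for $S=4,6,8$. The case $S=4$ is the exact borderline, since there $\sigma^*=S$ on the cyclic schedule. Our results concern the worst case, so a particular dataset may behave better.

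## 7 Conclusions

The damping that Hybrid-DCA needs for given $S$ and $\Gamma$ is exactly that of the scalar recursion of Levin and May. The majority law corresponds to the case $\Gamma=2$. We have not determined the best value for each fixed $K<S\Gamma$, where $\sigma_0$ is only an upper bound. Aggregation parameters $\nu<1$ and non-quadratic regularizers also remain open.

## Appendix A. Proofs for the Local Subproblem

### A.1 Proof of Lemma 1

The function $M(\delta')-\frac\sigma2\|A_k\delta'-\hat u\|^2$ is convex. The subtracted term has zero gradient at the chosen minimizer of $M$. Hence
$$M(\delta')\ge\min M+\tfrac\sigma2\|A_k\delta'-\hat u\|^2\quad\text{for all }\delta'.\tag{5}$$
Taking $\delta'=0$ and $\delta'=\delta$ gives part 1. Part 2 restates $M(\delta)-M(0)=\xi-\gamma$.

Substituting $\min M=M(\delta)-\xi$ in (5) and expanding gives
$$h_k(\alpha_k+\delta')\ge h_k(\alpha_k+\delta)-\langle v+\sigma\hat u,A_k\delta'-u\rangle+\tfrac\sigma2\|u-\hat u\|^2-\xi ,$$
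which implies part 3. By part 3,
$$\gamma_k(\alpha_k+\delta,v')\le\xi+\sup_z\big[\langle v+\sigma\hat u-v',z\rangle-\tfrac\sigma2\|z\|^2\big]\le\xi+\sigma\|\hat u\|^2+\|v'-v\|^2/\sigma .$$
Part 4 now follows from part 1. ∎

### A.2 Proof of Lemma 2

Let $\beta_k^\circ$ minimize $f_k=h_k+\langle v,A_k\,\cdot\rangle$, and put $e_k=f_k(\beta_k)-f_k(\beta_k^\circ)\ge\gamma_k(\beta_k,v)$. By conjugacy, $P(v)/\lambda=\frac12\|v\|^2-\sum_k\min f_k$. Therefore
$$(P(v)-D(\beta))/\lambda=\sum_ke_k+\tfrac12\|v-A\beta\|^2,$$
which gives the left inequality.

For the right inequality, test (3) with $\delta=(\beta_k^\circ-\beta_k)/\chi$. For smooth losses, $f_k$ is $\frac\mu{\lambda n}$-strongly convex. The resulting quadratic term covers $\frac\sigma2\|A_k\delta\|^2$, so $\gamma_k\ge e_k/\chi$.

For Lipschitz losses, feasible coordinates lie in $[-L,L]$. Hence
$$G\ge\frac1\chi\sum_ke_k-\frac{2L^2\sigma\sigma_{\rm sum}}{(\lambda n)^2\chi^2}\ge\frac1\chi\Big(\sum_ke_k-\zeta\Big).\qquad∎$$

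## Appendix B. Proof of the Schedule Inequality

The notation introduced in B.1–B.3 is local to those sections. We assume $\sigma^*<\sigma_1$. This forces $\Gamma\ge3$, since $K\le S\Gamma$ gives $\sigma_1\le\sigma^*$ for $\Gamma\le2$. Put
$$m=\Gamma,\qquad\theta=\frac\pi{4m-2}\le\frac\pi{10},\qquad s=\frac1{2\sin\theta}\ge\frac{2m-1}\pi,\qquad c=\frac sm .$$
Since $2m\theta=\frac\pi2+\theta$, we have $\cos2m\theta=-\sin\theta$, $\sin2m\theta=\cos\theta$ and $\tan m\theta=\frac{1+\sin\theta}{\cos\theta}$. From $1/c=(\frac\pi2+\theta)\frac{\sin\theta}\theta$ we get
$$\tfrac\pi2+0.9\,\theta\le1/c<2,\qquad\text{so}\quad c\in[\tfrac12,\tfrac23].\tag{6}$$
The assumption says that $(K/S-1)(m-1)>s(2s-1)$, and $s(2s-1)\ge0.81(m-1)^2$. Hence
$$m-K/S<0.19\,(m-1).\tag{7}$$

Define
$$a=(1-c)(s-\tfrac12),\qquad b=sc+\tfrac12,\qquad p=\frac a{c(s+\frac12)}=\Big(\frac1c-1\Big)\cot^2m\theta,\qquad p'=\frac{1-p}2 .$$
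Then $0<p<1$. With $a'=s(1-c)$, direct substitution gives
$$p'/p=(b-a')/(2a),\qquad bp-ap'=a/(2c).\tag{8}$$
Convexity of the tangent gives $\tan m\theta=\tan(\frac\pi4+\frac\theta2)\le1+1.25\,\theta$ for $\theta\le\frac\pi{10}$. With (6), this yields
$$2p\tan m\theta\ge\frac{1.14+1.8\,\theta}{1+1.25\,\theta}\ge1+\frac\theta2 .\tag{9}$$

### B.1 Two trigonometric inequalities

Let $l_j=\sin(2(m-j)\theta)/\cos\theta$. Every sinusoid $g$ of frequency $2\theta$ satisfies $g(j)=l_jg(0)+l_{m-j}g(m)$. Define the following functions of $\omega$:
$$y=1+\cos m\omega,\qquad Y=p+p'y,\qquad\varphi=\tfrac12\sin m\omega\,\cot\tfrac\omega2,$$
$$\psi=\sin^2\tfrac{m\omega}2\,\cot^2\tfrac\omega2,\qquad E=\sum_{j=1}^{m-1}\big|e^{ij\omega}-l_j-l_{m-j}e^{im\omega}\big|^2 .$$

**Lemma 8.** *With $\varkappa=\cos\theta/(4\theta)$, for all $\omega$,*
$$\varphi\le a+by,\qquad p^2(\psi+\varkappa E)\le4a^2Y/c .$$

*Proof.* **Step 1: both inequalities are tight to first order at $\omega=2\theta$.** At this point, $\varphi$ and $a+by$ both have value $s-\frac1{4s}$ and derivative $-(s^2+\frac m2)\cos\theta$.

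Consequently $\psi=2\varphi^2/y$ agrees to first order with $2(a+by)^2/y$. The tangent to the latter at $y=1-\sin\theta=a/a'$ is $2(a'+b)(2a+(b-a')y)$. By (8), this equals $4a^2Y/(cp^2)$. Finally, $E$ has a double zero at $2\theta$.

**Step 2: reduction to Dirichlet kernels.** Up to affine functions of $\cos m\omega$, both $\varphi$ and $\psi+\varkappa E$ have the form $\sum_{j=1}^{m-1}w_j\cos j\omega$. The weights are, respectively,
$$w_j=1\qquad\text{and}\qquad w_j=2(m-j)-4\varkappa l_j=2(m-j)-\frac{\sin(2(m-j)\theta)}\theta .$$
Both sequences are nonnegative and nonincreasing.

Let $\tau_j$ be the tangent to $x\mapsto\cos(\frac jm\arccos x)$ at $x=\cos2m\theta$. First-order agreement at $2\theta$ determines an affine function of $\cos m\omega$. So by Step 1, both claims read $\sum_jw_j[\tau_j(\cos m\omega)-\cos j\omega]\ge0$. By Abel summation it suffices to prove, for $1\le r\le m-1$ and $\omega\in[0,\pi]$,
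$$\tfrac12+\sum_{j\le r}\tau_j(\cos m\omega)\ \ge\ D_r(\omega):=\tfrac12+\sum_{j\le r}\cos j\omega=\frac{\sin((r+\frac12)\omega)}{2\sin\frac\omega2}.\tag{10}$$

**Step 3: proof of (10).** At $x=\cos z$, the derivative of $\cos(\frac jm\arccos x)$ is $\frac jm\sin(\frac jmz)/\sin z$. This is positive and increasing in $z\in(0,\pi)$. So the function is increasing and concave in $x$, and (10) holds term by term for $\omega\le\pi/m$.

For $\omega\ge\pi/m$, the left side of (10) is at least
$$\Psi_r:=\tfrac12+\sum_{j\le r}\tau_j(-1)\ge D_r(\pi/m)\ge0 .$$
The kernel $D_r$ decreases until its first zero and is then nonpositive until $2\pi/(r+\frac12)$. This proves (10) up to that point.

Larger $\omega\le\pi$ occur only if $r\ge2$. For these,
$$D_r(\omega)\le\frac1{2\sin(\pi/(r+\frac12))}\le0.211\,(r+\tfrac12).$$
The numbers $\tau_j(-1)=\cos2j\theta-(1-\sin\theta)\frac{j\sin2j\theta}{m\cos\theta}$ are at most $1$ and decrease in $j$. Hence $\Psi_r/(r+\frac12)$ is nonincreasing. Since $\varphi=D_{m-1}+\frac12\cos m\omega$, Step 1 gives $\Psi_{m-1}=a+\frac12\ge s/3$. Therefore
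$$\frac{\Psi_r}{r+\frac12}\ge\frac s{3(m-\frac12)}\ge\frac2{3\pi}>0.212 .\qquad∎$$

### B.2 Comparing a short job with full-length jobs

Call the half-integers *slots*. A job started in round $r$ and merged in round $t$ occupies the set $I$ of slots in $(r,t)$. Let $I^+$ and $I^-$ be the sets of slots in $(r,r+m)$ and $(t-m,t)$.

For a real sequence $g$ on the slots, write $g(I)=\sum_{z\in I}g(z)$, and put
$$\ell(g)=g(I)-p'\big(g(I^+)+g(I^-)\big).$$

The *window* at slot $x$ has end slots $x$ and $x+m$. Its interpolation errors are
$$e_x(x+j)=g(x+j)-l_jg(x)-l_{m-j}g(x+m),\qquad1\le j\le m-1 .$$
Let $\mathcal E_x$ be the sum of their squares. The window *encloses* the job if $x<r<t<x+m$.

**Lemma 9.** *For every job,*
$$\ell(g)^2\le p^2\Big[\frac{g(I^+)^2+g(I^-)^2}2+1.3\sum_{x\text{ enclosing}}\mathcal E_x\Big].$$

*Proof.* Let $T=t-r$ and $\delta=m-T$. If $\delta=0$ then $\ell(g)=p\,g(I)$, and the claim holds. So let $\delta\ge1$, and shift the origin to the centre of $I$. Put
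$$\bar g=\frac{g(I^+)+g(I^-)}2,\qquad\tau=\frac{\tan\delta\theta}{\tan m\theta},\qquad e(g)=g(I)-(1-\tau)\bar g .$$
The functional $e$ vanishes on $\cos2\theta z$, because for this sequence
$$\frac{g(I)}{\bar g}=\frac{\sin T\theta}{\sin m\theta\cos\delta\theta}=1-\tau .$$
We have $\ell=(p-\tau)\bar g+e$. Also $0<\tau<2p$, by (9) and $\delta\theta<\pi/4$. Cauchy–Schwarz gives
$$\ell^2\le p^2\Big[\bar g^2+\frac{e^2}{\tau(2p-\tau)}\Big].\tag{11}$$

**An exact formula for $e$.** There are $\delta$ enclosing windows. We index them by their centres $j=-\frac{\delta-1}2,\dots,\frac{\delta-1}2$. Put $\eta=\sin T\theta/\sin m\theta$ and
$$w_j=\tan\big((j+\tfrac12)\theta\big)-\tan\big((j-\tfrac12)\theta\big)=\frac{2\sin\theta}{\cos2j\theta+\cos\theta}.$$
Consider
$$\mathcal L(g)=\sum_jw_j\sum_{z\text{ interior to window }j}\big(\mathbf 1_I(z)+\eta\big)\,e_j(z).$$
Each slot of $I$ has coefficient $(1+\eta)\sum_jw_j$ in $\mathcal L$.

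Now take the left end of window $j$. It is interior to the windows $i<j$, whose total weight is
$$\sum_{i<j}w_i=\tan\frac{\delta\theta}2+\frac{\sin2j\theta-\sin\theta}{\cos2j\theta+\cos\theta}.$$
In window $j$ itself, its interpolation weight at $z$ is $\sin(2\theta(j+\frac m2-z))/\cos\theta$. These weights sum to $s$ over the interior. Over $I$ they sum to $\eta s(\sin2j\theta+\tan m\theta\cos2j\theta)$. Its coefficient in $\mathcal L$ is therefore
$$\eta\Big[\tan\frac{\delta\theta}2-\frac{1+\sin\theta+\tan m\theta\cos2j\theta}{\cos2j\theta+\cos\theta}\Big]=\eta\Big[\tan\frac{\delta\theta}2-\tan m\theta\Big],$$
which does not depend on $j$. By symmetry, the right ends have the same coefficient.

The end slots are exactly the slots of $(I^+\cup I^-)\setminus I$. So $\mathcal L$ is a linear combination of $g(I)$ and $\bar g$. It vanishes on $\cos2\theta z$, so it is a multiple of $e$. Comparing coefficients on $I$ gives
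$$e=\frac{\tau\,\mathcal L}{(1+\eta)\sum_jw_j}.$$

**Bounding $e$.** By Cauchy–Schwarz,
$$\frac{e^2}{\tau(2p-\tau)}\le\frac\tau{2p-\tau}\cdot\frac{\max_jw_j}{\sum_jw_j}\cdot\Big[T+\frac{(\delta-1)\eta^2}{(1+\eta)^2}\Big]\sum_j\mathcal E_j .$$
We bound the three factors in turn.

- By (9), the first is at most $\sin\delta\theta\big/\big((1+\frac\theta2)\cos\delta\theta-\sin\delta\theta\big)$. This denominator equals $\sqrt2\sin((T-\frac12)\theta)+\frac\theta2\cos\delta\theta$. It is at least $\frac4\pi(T-\frac12)\theta+\frac\theta{2\sqrt2}\ge0.99\,T\theta$.
- The second is at most $\theta\sec^2\frac{\delta\theta}2\big/\big(2\tan\frac{\delta\theta}2\big)=\theta/\sin\delta\theta$.
- The third is at most $T+\delta\eta/4\le1.28\,T$, since $\eta\le\sqrt2\,T\theta$ and $\delta\theta<\pi/4$.

Their product is less than $1.3$. Substitute in (11) and use $\bar g^2\le\frac12(g(I^+)^2+g(I^-)^2)$. ∎

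### B.3 Proof of Lemma 3

It suffices to treat scalar increments. In this section norms and inner products are summed over all rounds. Let $N$ be the sum of the squares of all increments. Put $Z_t=\Lambda_t+\Delta_t$ and $\bar U_t=\frac12(U_t+U_{t-1})=W_t+\frac12Z_t$.

**Step 1: a symmetric form.** Since $\sum_tU_t^2=\sum_tU_{t-1}^2$,
$$\tfrac12\|\Lambda\|^2+\langle W,\Lambda\rangle=\tfrac12\|\Delta\|^2+\langle W,\Delta\rangle=\tfrac12\langle\bar U,Z\rangle-\tfrac12\langle\Lambda,\Delta\rangle .$$
Put $V_\Lambda=SN-\|\Lambda\|^2\ge0$ and $V_\Delta=SN-\|\Delta\|^2\ge0$. Centring the increments within each round and applying Cauchy–Schwarz gives
$$S\sum_t\sum_{k\in\mathcal P_t}u_k^tu_k^{t-1}\ge\langle\Lambda,\Delta\rangle-\sqrt{V_\Lambda V_\Delta}.$$
With $\sigma_0=Ss$, it follows that
$$\sum_tq_t\ge aSN+\tfrac b2\|Z\|^2-\tfrac12\langle\bar U,Z\rangle+\Big[\tfrac b2V_\Lambda+\tfrac{b-c}2V_\Delta-sc\sqrt{V_\Lambda V_\Delta}\Big].$$
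The bracket is nonnegative, since $b(b-c)-s^2c^2=sc(1-c)+\frac14-\frac c2>0$. It remains to prove
$$\tfrac12\langle\bar U,Z\rangle\le aSN+\tfrac b2\|Z\|^2 .\tag{12}$$

**Step 2: summing Lemma 9.** Each round starts exactly $S$ jobs and merges exactly $S$ jobs. Of the $mS$ jobs started in $(x,x+m)$, exactly $K$ occupy the slot $x+m$. So every window encloses exactly $mS-K$ jobs. By (7),
$$1.3\,(m-K/S)<\frac{m-1}4<\frac\pi{16\,\theta}<\varkappa .$$
Write $\hat g(\omega)=\sum_zg(z)e^{-i\omega z}$, and let $\int$ denote the mean over $(-\pi,\pi)$. For square-summable $g$, Lemma 9 and Parseval's identity give
$$\sum_{\rm jobs}\ell(g)^2\le S\int\mathcal B\,|\hat g|^2,\qquad\mathcal B=p^2\Big(\frac{\sin^2(m\omega/2)}{\sin^2(\omega/2)}+\varkappa E\Big).$$
The function $\mathcal B$ is even and continuous. It is positive, because $E$ vanishes only at $\pm2\theta$.

Define a sequence on the slots by
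$$H=\sum_{\rm jobs}u\,\big(\mathbf 1_I-p'\mathbf 1_{I^+}-p'\mathbf 1_{I^-}\big),$$
so that $\langle H,g\rangle=\sum_{\rm jobs}u\,\ell(g)$. Choosing $\hat g=\hat H/\mathcal B$ and applying Cauchy–Schwarz gives
$$\int|\hat H|^2/\mathcal B\le SN .\tag{13}$$

**Step 3: a bound at each frequency.** The transform of $\mathbf 1_I$ is $(e^{-i\omega r}-e^{-i\omega t})/(2i\sin\frac\omega2)$. Summing over jobs gives
$$\hat{\bar U}=\frac{\cos\frac\omega2\,(\hat\Lambda-\hat\Delta)}{2i\sin\frac\omega2},\qquad\cos\tfrac\omega2\;\hat H=Y\hat{\bar U}-p'\varphi\hat Z .$$
Since $Y>0$, Young's inequality yields
$$\tfrac12\,\mathrm{Re}\big(\hat{\bar U}\,\overline{\hat Z}\big)\le\frac{c\cos^2\frac\omega2}{4aY}|\hat H|^2+\frac{a/(2c)+p'\varphi}{2Y}|\hat Z|^2 .$$
By Lemma 8, $\cos^2\frac\omega2\cdot\mathcal B\le4a^2Y/c$. So the first term is at most $a|\hat H|^2/\mathcal B$.

By Lemma 8 and (8), $a/(2c)+p'\varphi\le bY$. So the second term is at most $\frac b2|\hat Z|^2$. Integrating and using (13) proves (12). ∎

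### B.4 Proof of Lemma 4

**Case $\sigma_0=\sigma_1$.** By definition, $S(K-S)(\Gamma-1)\le2\sigma_0^2$. Put $x=K-S\le S(\Gamma-1)$, so that $\sigma_0(2\sigma_0-S)\ge x^2$. If $\sigma_0<K/3$, then $\sigma_0(2\sigma_0-S)<\sigma_0(x-\sigma_0)\le x^2/4$, a contradiction.

Take $c=\frac12$ and $C_t=\frac14(\sigma_0N_t-\|U_t\|^2)$. Expanding (4) gives
$$q_t-(C_t-C_{t-1})=\frac{\sigma_0}2\sum_{k\in\mathcal P_t}\|u_k^t\|^2-\frac14\|\Lambda_t\|^2+\frac{\sigma_0}4\sum_{k\in\mathcal P_t}\|u_k^t+u_k^{t-1}\|^2-\frac12\langle W_t,\Lambda_t+\Delta_t\rangle .$$
The first two terms total at least $\frac{2\sigma_0-S}4\sum_{k\in\mathcal P_t}\|u_k^t\|^2$. The last two total at least $-\frac S{4\sigma_0}\|W_t\|^2$. With $b_0=S(K-S)/(4\sigma_0)$, we obtain
$$q_t\ge C_t-C_{t-1}+b_0\Big[(\Gamma-1)\sum_{k\in\mathcal P_t}\|u_k^t\|^2-\sum_{k\notin\mathcal P_t}\|u_k^t\|^2\Big].$$
Let $o_k^t\le\Gamma-1$ count the rounds in which the pending job of worker $k$ has been passed over. Define
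$$B_t=C_t+b_0\sum_k(\Gamma-1-o_k^t)\|u_k^t\|^2 .$$
Then $B_t-B_{t-1}\le q_t$. The upper bound on $B_t$ follows from $b_0(\Gamma-1)\le\sigma_0/2$. The lower bound $-\frac16\|U_t\|^2$ follows from $\sigma_0N_t\ge\frac13\|U_t\|^2$.

**Case $\sigma_0=\sigma^*<\sigma_1$.** Take $c$ from Lemma 3. By (6), $\sigma_0\ge S\Gamma/2$, which gives both bounds on $\sigma_0$.

Extend the schedule backwards by $\mathcal P_t=\mathcal P_{t+\Gamma}$ for $t\le0$. Define $B_t$ as the infimum of $\sum_{r\le t}q_r$ over all finitely supported histories that end with the given pending increments. Extending a history by one round shows that $B_t\le B_{t-1}+q_t$. Giving increment zero to every job that is no longer pending shows that $B_t\le\sigma_0N_t-\frac12\|U_t\|^2$.

For the lower bound, fix such a history, a vector $z_t$ and a number $\sigma'>\sigma_0$. Continue after round $t$ by always merging the $S$ oldest jobs. This respects the delay bound, since each round started only $S$ jobs and $K\le S\Gamma$. For $r>t$ put $z_r=z_{r-1}+\Delta_r$, and give the new jobs the increment $-z_r/\sigma'$.

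Write $K/S=j+\vartheta$, with $j$ an integer and $0\le\vartheta<1$, and put $\eta=S/\sigma'$. For large $r$,
$$z_r=z_{r-1}-\eta\big((1-\vartheta)z_{r-j}+\vartheta z_{r-j-1}\big).\tag{14}$$
We claim that, for $0<\eta<2\sin\theta$, the polynomial
$$\Pi_\eta(x)=1-x+\eta\big((1-\vartheta)x^j+\vartheta x^{j+1}\big)$$
has no zero in the closed unit disc. Such a zero satisfies $|1-x|\le\eta$. For small $\eta$, the only zero near $1$ is $1+\eta+O(\eta^2)$, which lies outside the disc.

A zero $e^{i\omega}$ on the circle would have $|\omega|<2\theta$. But then
$$\mathrm{Re}\big(e^{-i\omega/2}\Pi_\eta(e^{i\omega})\big)=\eta\big[(1-\vartheta)\cos((j-\tfrac12)\omega)+\vartheta\cos((j+\tfrac12)\omega)\big]>0,$$
because $\lceil K/S\rceil\le\Gamma$ and $(2\Gamma-1)\theta=\pi/2$. So no zero crosses the circle as $\eta$ grows, and the claim follows.

Thus $z_r$ decays exponentially. Let $q_r'$ be (4) with $\sigma'$ in place of $\sigma_0$, and let $J_r=\frac12\|z_r+U_r\|^2+\frac c2\|z_r\|^2$. Direct expansion gives $q_r'=J_{r-1}-J_r$ for $r>t$.

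Since $c\le1$, we have $\sum_rq_r'\ge\sum_rq_r$, which is nonnegative by Lemma 3. Hence $\sum_{r\le t}q_r'\ge-J_t$. Let $\sigma'\downarrow\sigma_0$ and choose $z_t=-U_t/(1+c)$. This gives the lower bound on $B_t$. ∎

## Appendix C. Proof of Convergence of the Global Solution

We prove Theorem 5, with $c$ and $B_t$ from Lemma 4. Here $C$ denotes absolute constants. All expectations are finite, by induction using Lemma 1.

**Step 1: one round.** Let $\Phi_t=F(\beta^t)+cF(\alpha^t)-(1+c)\min F$. Since $A\beta^{t-1}=v^t+W_t$, the quadratic part of $\Phi_t-\Phi_{t-1}$ is
$$\langle v^t,\Lambda_t+c\Delta_t\rangle+\langle W_t,\Lambda_t\rangle+\tfrac12\|\Lambda_t\|^2-\tfrac c2\|\Delta_t\|^2 .$$
For $k\in\mathcal P_t$, use the notation of Lemma 1 for the new job. Put $u^-=u_k^{t-1}$ and $a^-=\frac\sigma2\|u^-\|^2$. The terms of $\Phi_t-\Phi_{t-1}$ involving $h_k$ are
$$(1-c)\big[h_k(\beta_k^t)-h_k(\alpha_k^t)\big]+c\big[h_k(\beta_k^t)-h_k(\alpha_k^{t-1})\big].$$
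Apply part 2 of Lemma 1 to the first bracket and part 3 to the second. The terms in $v^t$ cancel, and we get $\Phi_t-\Phi_{t-1}\le-q_t-\sum_{k\in\mathcal P_t}\Xi_k$, where
$$\Xi_k=(1-c)(\gamma-a)+\rho\sigma\langle u,u+cu^-\rangle+c\sigma\langle\hat u-u,u+u^-\rangle-\xi .$$

We use three estimates. The last two follow from part 1 of Lemma 1, Young's inequality and $c\le\frac23$:
$$\sigma\langle u,u+cu^-\rangle\ge(2-c)a-ca^-,$$
$$c\sigma|\langle\hat u-u,u+u^-\rangle|\le\tfrac{\rho(1-c)}2(a+a^-)+\tfrac{16}{3\rho}\xi,$$
$$(1-\rho)a\le(1-\tfrac\rho2)\gamma+(\tfrac2\rho-1)\xi .$$
Together they give
$$\Xi_k\ge\tfrac\rho6\gamma-\tfrac8\rho\xi+\tfrac{\rho(1+c)}2(a-a^-).$$
Define $V_t=\mathbb E\big[\Phi_t+B_t+\frac{\rho(1+c)}4\sigma N_t\big]$, and let $g_t$ be the expected total gain of the jobs started in round $t$. Since $\Theta\le\rho^2/96$,
$$V_t\le V_{t-1}-\tfrac\rho{12}\,g_t .\tag{15}$$

Let $w^*$ solve (1). As in (5), $F(\alpha)-\min F\ge\frac12\|A\alpha-w^*\|^2$. Hence $\Phi_t\ge\frac c{2(1+c)}\|U_t\|^2$, and Lemma 4 gives
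$$0\le V_t\le\mathbb E[\Phi_t+\sigma N_t].\tag{16}$$

**Step 2: a window of rounds.** For $t\ge2\Gamma$, put $d_t=V_{t-2\Gamma}-V_t$. Let $\Sigma$ be the sum of $\gamma+a+\xi$ over the jobs started in rounds $t-2\Gamma+1,\dots,t$. By (15) and Lemma 1, $\mathbb E\Sigma\le Cd_t/\rho$.

Fix $r\in\{t-1,t\}$. Let $v_{(k)}$ be the vector read by the job of worker $k$ that is pending after round $r$. It differs from $v^r$ for at most $K-S$ workers. Each difference is a sum of at most $S(\Gamma-1)$ increments of jobs counted in $\Sigma$. By Lemma 4,
$$\frac1\sigma\sum_k\|v^r-v_{(k)}\|^2\le8\Sigma,\qquad\|W_t\|^2\le KN_{t-1}\le6\Sigma .\tag{17}$$

In $G(\beta^{t-1},v^t)$, the terms with $k\in\mathcal P_t$ are the gains of the new jobs. Part 4 of Lemma 1 bounds the others. So $G(\beta^{t-1},v^t)\le C\Sigma$.

Part 2 of Lemma 1, applied to the jobs pending after round $r$, gives
$$F(\alpha^r)-F(\beta^r)=-\tfrac12\|U_r\|^2+\sum_k\big[\gamma+a-\xi-\langle v^r-v_{(k)},u_k^r\rangle\big].\tag{18}$$
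For $r=t-1$ this is at most $C\Sigma$, by (17).

Write $\mathcal G_t=\mathbb E\,\mathrm{Gap}_t/\lambda$. By weak duality, $\mathbb EF(\beta^{t-1})-\min F\le\mathcal G_t$. Combine Lemma 2 with (16) at time $t-1$. For $H=C/\rho$ and all $\zeta>0$, we obtain
$$\mathcal G_t\le H\chi(\zeta)d_t+\zeta,\qquad V_t\le2\mathcal G_t+Hd_t\le3H\chi(\zeta)d_t+2\zeta .\tag{19}$$
Also $g_0\le\mathcal G_0$ by Lemma 2. Hence (16) and (18) at time $0$, with $K\le3\sigma$, give $V_0\le C\mathcal G_0$.

**Step 3: rates.** Since $V_t$ converges, $d_t\to0$. So $\mathcal G_t\to0$ by (19).

While $V_t>4\zeta$, (19) gives $d_t>2\zeta/(3H\chi(\zeta))$. So $V$ falls from $8\zeta$ to $4\zeta$ within $14\Gamma H\chi(\zeta)$ rounds. Let $\zeta_0=\epsilon/(2\lambda)$, and let $J\ge0$ be the least integer with $V_0\le8\cdot2^J\zeta_0$. Then $V_{T_0}\le4\zeta_0$ for some
$$T_0\le14\,\Gamma H\sum_{j=0}^J\chi(2^j\zeta_0).$$
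If $T\ge T_0+2\Gamma$, telescoping gives $\sum_{t=T+1}^{2T}d_t\le8\Gamma\zeta_0$. If also $T\ge8\Gamma H\chi(\zeta_0)$, then (19) bounds the mean of $\mathcal G_t$ over $T<t\le2T$ by $2\zeta_0$.

The duality gap is jointly convex, so the averaged pair has expected gap at most $\epsilon$. Inserting the two forms of $\chi$ gives the stated bounds. ∎

## Appendix D. Proofs of the Lower Bounds and the Majority Law

Let $n=K$, $d=1$, $x_i=1$, $\lambda=1/K$, $\phi_i(z)=(z-y_i)^2/(2\mu)$ and $\alpha^0=0$. Use the cyclic schedule. An exact job returns
$$\delta=-\frac{v-y_k+\mu\alpha_k}{\sigma+\mu}.\tag{20}$$

**Lemma 10.** *Let all $y_k=1$ and $\eta=S/\sigma$. If $\Pi_\eta$ has a zero in the open unit disc, then $\mathrm{Gap}_t$ is unbounded for all small $\mu>0$.*

*Proof.* The optimum is $\alpha_k^*=1/(K+\mu)$. The state $(\alpha^t-\alpha^*,u^t)$ obeys a periodic linear recursion. Its coefficients and its initial value are continuous in $\mu\ge0$.

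At $\mu=0$, the sequence $z_t=v^t-1$ satisfies (14) for $t\ge1$, with $z_t=-1$ for $t\le0$. Therefore
$$\sum_{t\ge1}v^tx^t=\frac{\eta x}{(1-x)\,\Pi_\eta(x)} .$$
This series has a pole inside the disc, so the state grows exponentially along a subsequence.

Hence the initial state has a nonzero spectral projection onto the eigenvalues of the period map outside some circle of radius greater than $1$. Choose the circle to avoid the spectrum. The projection is then continuous in $\mu$, so the orbit is unbounded for small $\mu>0$ as well.

Every increment is eventually merged, so $\alpha^t$ is unbounded, and hence so is $\beta^t$. Since $D$ is strongly concave, the gap is unbounded. ∎

### D.1 Proof of Theorem 6

Here $\Pi_\eta(x)=1-x+\eta x^\Gamma$ and $\eta>2\sin\theta$, where $\theta=\pi/(4\Gamma-2)$. For $\Gamma=1$, the zero $1/(1-\eta)$ lies inside the disc.

For $\Gamma\ge2$ and $\omega\in[2\theta,\pi/\Gamma)$, consider the triangle with vertices $0,1,z$ that has angle $\omega$ at $0$ and angle $(\Gamma-1)\omega$ at $1$. The number $z^{\Gamma-1}(1-z)$ is real and positive. It equals $2\sin\theta$ at $\omega=2\theta$ and tends to infinity as $\omega\to\pi/\Gamma$. So it equals $\eta$ for some $\omega>2\theta$.

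For this $\omega$, the angle at $1$ exceeds the angle at $z$, so $|z|>1$. Since $\Pi_\eta(1/z)=0$, Lemma 10 applies. ∎

**Necessity of $\Theta=O(\rho^2)$.** For $K=S\Gamma$, Theorems 5 and 6 force $\sigma_0=\sigma^*$. A solver that returns $1+\sqrt\Theta$ times the step (20) is $\Theta$-approximate, and it multiplies $\eta$ by $1+\sqrt\Theta$. The same proof gives divergence when $(1+\sqrt\Theta)(1-\rho)>1$.

**The lower bound of Section 5.** Take $y_1\ne y_2$, and note that $\kappa=1/\mu$. If $S\ge2$ divides $K$, workers $1$ and $2$ always read the same $v$. By (20), each pass through the workers multiplies the nonzero quantity $(\alpha_1-\alpha_1^*)-(\alpha_2-\alpha_2^*)$ by $\sigma/(\sigma+\mu)$. So gap $\epsilon$ requires $\Omega(\sigma\kappa\log\frac1\epsilon)$ passes. Each pass costs $2K$ transmissions, and $\sigma\ge K/2$.

### D.2 Proof of Theorem 7

**Part 1.** For $\Gamma=2$ we have $\sigma_1(2\sigma_1-S)=S(K-S)<S^2$, so $\sigma_0=\sigma_1<S$. The function $x(2x-S)$ has slope at most $3S$ on $[\sigma_1,S]$. Hence $S(2S-K)\le3S(S-\sigma_1)$, which is the bound on $\rho$.

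Now consider a nearly homogeneous cluster. Fewer than $S$ jobs are passed over in each round. So each round needs a job started in the previous round, and consecutive rounds are at least $\tau$ apart.

A job started in round $r$ or earlier therefore arrives before every job started in round $r+1$. If it is passed over in round $r+1$, it is among the first $K-S<S$ results available for round $r+2$. So the schedule has delay bound $2$.

**Part 2** is the example in Section 3.

**Part 3.** Here $\eta=1$ and $K/S=j+\vartheta>2$. Write $\Pi_1(x)=\prod_{i=1}^{j+1}(1-z_ix)$, so that $\prod_i|z_i|=\vartheta<1$. By Lemma 10, it suffices to find some $|z_i|>1$.

If $j=2$, then $\vartheta>0$, and the $z_i$ are the roots of $z^3-z^2+(1-\vartheta)z+\vartheta$. This cubic equals $\vartheta$ at $0$ and $-\vartheta^3$ at $-\vartheta$. So one root has modulus less than $\vartheta$, and the moduli of the other two have product greater than $1$.

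If $j\ge3$, write
$$\log\Pi_1(x)=\log(1-x)+\log\big(1+(1-\vartheta)x^j+x^{j+1}+x^{j+2}+\cdots\big).$$
Comparing coefficients of $x^{2j-1}$ gives $\sum_iz_i^{2j-1}=2-2j$. Suppose all $|z_i|\le1$. At least one modulus is less than $1$, so this sum has modulus less than $j+1\le2j-2$. This is a contradiction. ∎
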